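# With Gaussian Measurements, Decentralized Linearized Bregman Converges at a Rate Set by Exploration Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the decentralized linearized Bregman algorithm when each of $n$ agents holds $q$ Gaussian measurements of an $s$-sparse vector in $\mathbb R^p$. The network may be directed and time-varying, but is independent of the data. Let $\tau(m)$ be the time a random walk on the network needs to meet order $m$ distinct agents. Take $qm$ of order $s\log(ep/s)$ plus the logarithm of the network size and the time horizon. With network-dependent stepsizes and periodic restarts, every agent reaches relative accuracy $\varepsilon$ in $O(\tau(m)\log^2\tau(m)\log(1/\varepsilon))$ iterations. The spectral gap plays no role. Without restarts, the result holds with extra factors depending on the dynamic range of the signal. Conversely, without restarts and with nonexpansive local steps, there are warm starts whose error is not halved after $\tau(s/q)-2$ iterations. On large rings, tori and expanders, one constant stepsize suffices, and for $q\le s$ the two bounds on the linear rate agree up to logarithmic factors.**

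***Index Terms*—Basis pursuit, linearized Bregman, decentralized computation, range of a random walk**

## I. Introduction

Suppose that $n$ networked agents want to reconstruct a vector $x^*\in\mathbb R^p$ with at most $s$ nonzero entries. Agent $i$ knows only a matrix $A_i\in\mathbb R^{q\times p}$ and the measurements $b_i=A_ix^*+\xi_i$, where $\xi_i$ is noise. Without noise, the standard model is basis pursuit [1]:

$$\min_x\ \|x\|_1\quad \text{s.t.}\quad A_ix=b_i,\quad i=1,\dots,n. \tag{1}$$

It recovers $x^*$ from order $s\log(ep/s)$ Gaussian measurements [2]. In applications such as cooperative spectrum sensing [3], one agent may have far fewer measurements than this, while the network has far more.

Yuan, Ling, Yin and Ribeiro [4] proposed the decentralized linearized Bregman (DLB) algorithm for (1). An iteration costs each agent two matrix-vector products and one exchange with its neighbors. Assuming bounded residuals and a fixed doubly stochastic weight matrix with second eigenvalue $\beta$, they proved convergence to a neighborhood of the solution, with a radius that grows with $1/(1-\beta)$. They also suggested asynchronous use, but did not analyze it.

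Exact decentralized methods include ADMM [5], PG-EXTRA [6] and an asynchronous primal-dual method [7]. Distributed hard thresholding [8] relies on network-wide sums or consensus. The sharpest high-dimensional guarantees we know for gossip methods are those for gradient tracking [9] and diffusion [10]. They use $\tilde O((1-\beta)^{-1}\log(1/\varepsilon))$ rounds, and Chebyshev acceleration [11] replaces $(1-\beta)^{-1}$ by its square root. On rings and grids these bounds are polynomial in $n$.

Bounds without a spectral gap are known for averaging [12]. Closest in spirit to this paper, Vogels, Hendrikx and Jaggi [13] obtain such bounds for decentralized stochastic gradient descent through an effective number of neighbors. Their theory concerns smooth convex objectives, and does not address selecting the sparse solution of an underdetermined system.

This paper shows that DLB need not wait for the network to mix. With Gaussian data independent of the network, the relevant time is the time a random walk needs to *meet enough distinct agents to determine the signal*.

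- Theorem 1 proves exact linear convergence on this time scale, up to a squared logarithm, for arbitrary row-stochastic weights and suitable stepsizes. It holds for all sparse signals at once and for the worst agent, even when $q=1$. For the original algorithm the bounds depend on the dynamic range of the signal. A restarted version removes this dependence and tolerates independent bounded noise.
- Theorem 2 proves a lower bound of the same form for the original iteration with nonexpansive steps and worst-case warm starts. It holds on every network and for all sensing matrices. The number of agents to be met is smaller by logarithmic factors.

In particular, for noiseless recovery by DLB, a two-dimensional torus is as good as an expander up to logarithmic factors.

**Notation** $\|\cdot\|$ is the Euclidean or spectral norm. $\mathrm{Shrink}_\alpha(v)$ has entries $\mathrm{sign}(v_j)\max\{|v_j|-\alpha,0\}$. The support of $x^*$ is $S$, and $A_{i,S}$ consists of the corresponding columns of $A_i$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants, which we do not optimize. A tilde hides logarithmic factors.

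## II. Background of Linearized Bregman

Linearized Bregman is dual gradient ascent for minimizing $\alpha\|x\|_1+\frac12\|x\|^2$ subject to $Ax=b$. It iterates

$$x(k)=\mathrm{Shrink}_\alpha(v(k)),\qquad v(k+1)=v(k)-hA^T(Ax(k)-b).$$

Linear convergence was proved by Lai and Yin [14], and for a randomized row-action version by Schöpfer and Lorenz [15]. As in [15], we measure progress by the Bregman distance

$$D(v)=\tfrac12\|\mathrm{Shrink}_\alpha(v)\|^2-\langle v,x^*\rangle+\alpha\|x^*\|_1+\tfrac12\|x^*\|^2 .$$

Put $\rho=2\alpha\sqrt s$ and $v^*=x^*+\alpha\,\mathrm{sign}(x^*)$. The following properties are elementary.

**Lemma 1** *Let $e=\mathrm{Shrink}_\alpha(v)-x^*$ and $e'=\mathrm{Shrink}_\alpha(v')-x^*$. Then*

$$D(v')\ge D(v)+\langle e,v'-v\rangle+\tfrac12\|e'-e\|^2, \tag{2}$$

$$\tfrac12\|e\|^2\le D(v)\le\tfrac12\|e\|^2+\rho\|e\|. \tag{3}$$

*If $\|v-x^*\|\le\rho$, then $D(v)\le2\rho^2$. If the nonzero entries of $x^*$ have magnitude at least $\alpha/\kappa$, where $\kappa\ge1$, then*

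$$D(v)\le3\kappa\|e\|^2,\qquad\text{and}\qquad D(v)=\tfrac12\|e\|^2\ \text{ if }\ \|e\|<\alpha/\kappa. \tag{4}$$

*Proof:* The function $D$ is convex, and its gradient $e$ is 1-Lipschitz. Inequality (2) is the standard cocoercivity inequality for such functions. Both $D$ and its gradient vanish at $v^*$, so $D(v)\le\frac12\|v-v^*\|^2$. This is at most $\frac98\rho^2$ when $\|v-x^*\|\le\rho$.

Write $v=x+\alpha z$ with $x=\mathrm{Shrink}_\alpha(v)$, so that $\|z\|_\infty\le1$. Then

$$D(v)=\tfrac12\|e\|^2+\alpha\sum_{j\in S}(|x_j^*|-z_jx_j^*).$$

Each summand lies in $[0,2|x_j^*|]$. It vanishes unless $x_jx_j^*\le0$, and in that case $|x_j^*|\le|e_j|$. This gives (3) and (4). ■

## III. Decentralized Linearized Bregman

Let $W(k)=[w_{ij}(k)]$, $k\ge0$, be nonnegative matrices with unit row sums. We require neither symmetry nor unit column sums. For example, an agent that misses a message may move its weight to the diagonal. Agent $i$ sets $x_i(k)=\mathrm{Shrink}_\alpha(v_i(k))$ and performs

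$$u_i(k+1)=v_i(k)-h_i(k)A_i^T(A_ix_i(k)-b_i), \tag{5a}$$

$$v_i(k+1)=\sum_jw_{ij}(k)u_j(k+1). \tag{5b}$$

With a common stepsize, this is the iteration of [4], after multiplying its auxiliary variables and stepsize by $\alpha n$.

**Definition** The *walk from $(i,k)$* is the Markov chain with $J_0=i$ and

$$\mathbb P(J_l=j\mid J_{l-1})=w_{J_{l-1}j}(k-l),\qquad 1\le l\le k.$$

It traces messages backward, so position $J_l$ belongs to time $k-l$. Let $R_T$ be the number of distinct agents among $J_0,\dots,J_{T-1}$. For $m>0$, the *exploration time* is

$$\tau(m)=\min\{T\ge1:\ \mathbb E\min(R_T,m)\ge m/4\ \text{ from every }(i,k)\text{ with }k\ge T-1\}.$$

Let $G(T)$ be the largest expected number of visits of $J_0,\dots,J_{T-1}$ to a single agent, over all agents and all such starting points.

Fix integers $m,T\ge1$, and divide time into *windows* $[\nu T,(\nu+1)T)$, $\nu\ge0$. Set

$$\Lambda=1+\lceil\log_2T\rceil,\qquad \eta=\frac1{12\Lambda^2},\qquad h_j(k)=\eta\,c_j(k).$$

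We use either of two rules.

- **Uniform rule.** Choose $T$ with $G(T)\le T/m$, and let $c_j(k)=1/T$.
- **Exploration rule.** Choose $T\ge\tau(m)$. Run the walk from $(j,k)$ back to the first time of the window containing $k$. Let $mc_j(k)$ be the probability that it is never at $j$ after position $0$ and visits at most $m$ distinct agents.

The uniform rule gives one constant stepsize. The exploration rule gives smaller steps to agents that the walk tends to revisit. It requires knowledge of the past weights in the current window, but not of the data.

**Algorithm 1** DLB at agent $i$, with optional restarts

```
Require: A_i, b_i, threshold α, window length T, initial v_i(0).
1: for k = 0, 1, 2, ... do
2:     if restarts are used and k is a positive multiple of 2^16 T/η then
3:         Output x_i = Shrink_α(v_i); set v_i ← x_i and α ← α/2;
4:     Set x_i = Shrink_α(v_i) and compute u_i by (5a);
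5:     Exchange u_i with current neighbors and update v_i by (5b);
6: end for
```

The period between restarts is a *stage*. It has $O(T\Lambda^2)$ iterations.

## IV. Convergence Analysis

We first describe the measurements that a walk sees within one window. Let $k_0$ be the first time of the window containing $k$. For the walk from $(i,k)$ and $0\le t\le k-k_0$, define

$$\pi_j=\pi_j(i,k,t)=\mathbb E\sum_{l=0}^tc_{J_l}(k-l)\mathbf 1\{J_l=j\},\qquad|\pi|=\sum_j\pi_j .$$

**Lemma 2** *Under either rule, $\pi_j\le1/m$ and $|\pi|\le1$. If $t=T-1$, then $|\pi|\ge1/4$.*

*Proof:* Under the uniform rule, $\pi_j\le G(T)/T$ and $|\pi|=(t+1)/T$.

For the exploration rule we use a last-exit decomposition (cf. [16]). Since $\pi_j$ increases with $t$, take $t=k-k_0$. By the Markov property,

$$m\pi_j=\sum_{l=0}^t\mathbb P\big(l\text{ is the last visit to }j,\ \ |\{J_l,\dots,J_t\}|\le m\big).$$

These events are disjoint, so $m\pi_j\le1$. On each path, exactly $\min(R_{t+1},m)$ agents satisfy one of them. Hence $m|\pi|=\mathbb E\min(R_{t+1},m)$, and the claims follow. ■

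**Assumption** The entries of the $A_i$ are independent $N(0,1/q)$ variables. The weights and the noise are fixed independently of these matrices, and $\|\xi_i\|\le\sigma$ for every $i$.

**Lemma 3** *Under the Assumption, let $K$ be a multiple of $T$, let $d\ge s$ and $0<\delta<1$, and suppose $qm\ge C(d\log(ep/s)+\log(nK/\delta))$. With probability at least $1-\delta$, every $\pi=\pi(i,k,t)$ with $k<K$ and every $d$-sparse $y$ satisfy*

$$\Big|\sum_j\pi_j\|A_jy\|^2-|\pi|\,\|y\|^2\Big|\le\tfrac18\|y\|^2,\qquad\Big|\sum_j\pi_j\langle A_jy,\xi_j\rangle\Big|\le\zeta\sqrt{|\pi|}\,\|y\|, \tag{6}$$

*where $\zeta=\sigma\sqrt{2d\log(4npK^2/\delta)/(qm)}$.*

*Proof:* There are at most $nK^2$ vectors $\pi$. For a unit $y$, the first sum has the form $\sum_ra_rg_r^2$, with independent standard normal $g_r$ and $a_r\ge0$. Lemma 2 gives $\|a\|^2\le1/(qm)$ and $\|a\|_\infty\le1/(qm)$. By [17, Lemma 1], such a sum is within $2\|a\|\sqrt u+2\|a\|_\infty u$ of its mean with probability at least $1-2e^{-u}$. For $u=2^{-12}qm$, this deviation is below $1/16$.

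There are at most $(ep/s)^d$ supports of size $\min(d,p)$. The unit sphere on each has a $1/4$-net of at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [18]. A union bound proves the first inequality, with failure probability at most $\delta/2$.

Each coordinate of $\sum_j\pi_jA_j^T\xi_j$ is a centered Gaussian with variance at most $\sigma^2|\pi|/(qm)$. A union bound and $\|y\|_1\le\sqrt d\|y\|$ give the second inequality. ■

**Theorem 1** *There is an absolute constant $C$ with the following property. Let the Assumption hold, use either stepsize rule, and let $K$ be a multiple of $T$. Let $\gamma\ge1$ and $0<\delta<1$, and suppose*

$$qm\ge C\big(\gamma^2s\log(ep/s)+\log(nK/\delta)\big). \tag{7}$$

*With probability at least $1-\delta$, the following statements hold up to time $K$. They hold for all $s$-sparse $x^*$, all $\alpha>0$, and all initializations with $\max_i\|v_i(0)-x^*\|\le\rho=2\alpha\sqrt s$.*

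*(a) With restarts, take $\gamma=1$. The outputs of stage $r$ satisfy $\max_i\|x_i-x^*\|\le2^{-r}\rho$, provided that*

$$2^{-r}\rho\ge C\sigma\sqrt{\frac{s\log(2npK/\delta)}{qm}} . \tag{8}$$

*(b) Without restarts, let $\sigma=0$, fix $\kappa\ge1$, and take $\gamma=\log_2(2\kappa)$. Suppose the nonzero entries of $x^*$ have magnitude at least $\alpha/\kappa$. For $0<\varepsilon<1$, we have $\max_i\|x_i(k)-x^*\|\le\varepsilon\rho$ whenever*

$$k\ge CT\Lambda^2\big(\kappa\log(2s\kappa)+\log(1/\varepsilon)\big).$$

*If $W(k)$ is constant, $K$ can be replaced by $T$ in (7) and (8), and the conclusions hold for all times.*

The usual start $v_i(0)=0$ is allowed whenever $\alpha\ge\|x^*\|/(2\sqrt s)$.

*Proof:* Let $f=\lceil4C_1^2\gamma^2s\rceil$ and $d=s+2f$, where $C_1\ge1$ is an absolute constant determined in Step 3. We work on the event of Lemma 3, after which the argument is deterministic. For constant weights, the vectors $\pi$ repeat in every window, which accounts for the last assertion of the theorem.

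In case (a), we analyze one stage, starting at time $0$, under the condition $\zeta\le2^{-10}\rho$. In case (b), $\zeta=0$.

Call time $k$ *sparse* if every $x_j(k)$ has at most $f$ nonzero entries outside $S$. At sparse times, the errors $x_j(k)-x^*$ and their pairwise differences are $d$-sparse. Steps 1 and 2 apply as long as all times are sparse. Step 3 shows that they always are.

*Step 1: Bounding $D$ over one window.*

Let $k_0$ begin a window, let $0\le t\le T$, and suppose that $k_0,\dots,k=k_0+t$ are sparse. Run the walk from $(i,k)$, with natural filtration $\mathcal F_l$. Put

$$V_l=v_{J_l}(k-l),\qquad e_l=\mathrm{Shrink}_\alpha(V_l)-x^*,\qquad c_l=c_{J_l}(k-l),$$

$$H_l=c_lA_{J_l}^TA_{J_l},\qquad N_l=c_lA_{J_l}^T\xi_{J_l},\qquad\|y\|_l^2=y^TH_ly .$$

All expectations are over the walk. Iteration (5) says that

$$V_{l-1}=\mathbb E\big[V_l-\eta(H_le_l-N_l)\mid\mathcal F_{l-1}\big]. \tag{9}$$

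For this step only, set $V_l=V_t$ and $c_l=0$ for $t<l\le2^{\Lambda-1}$, which preserves (9). Unmarked sums over $l$ run from $1$ to $2^{\Lambda-1}$.

Let $1\le a\le a'$, and let $y$ be $d$-sparse and $\mathcal F_a$-measurable. Conditioning on $\mathcal F_a$ and applying (6) and Lemma 2 gives

$$\mathbb E\sum_{l=a}^{a'}\|y\|_l^2\le2\,\mathbb E\|y\|^2,\qquad\Big|\mathbb E\sum_{l=a}^{a'}\langle y,N_l\rangle\Big|\le\zeta\big(\mathbb E\|y\|^2\big)^{1/2}\Big(\mathbb E\sum_{l=a}^{a'}c_l\Big)^{1/2}. \tag{10}$$

Also $\mathbb E\sum_lc_l\le1$. The difficulty is that (10) concerns a vector frozen in advance, whereas $e_l$ changes along the walk. We handle this by the dyadic decomposition from the Rademacher–Menshov theorem [19].

For $0\le\mu<\Lambda$, partition $(0,2^{\Lambda-1}]$ into *level-$\mu$ intervals* $(a,a+2^\mu]$. Let $a_\mu(l)$ be the left endpoint of the one containing $l$. Define

$$Q_\mu=\mathbb E\sum_{(a,a']\text{ of level }\mu}\|e_{a'}-e_a\|^2,\qquad Q=\sum_\mu Q_\mu,\qquad\mathcal R=\mathbb E\sum_l\|e_l\|_l^2 .$$

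Apply (2) to $V_a$ and $V_{a'}$ on each level-$\mu$ interval, take expectations using (9), and sum. This gives

$$\mathbb ED(V_t)-D(V_0)\ge\tfrac12Q_\mu+\eta\,\mathbb E\sum_l\langle e_{a_\mu(l)},H_le_l-N_l\rangle . \tag{11}$$

For $\mu\le\Lambda-2$, let $y_\mu(l)=e_{a_\mu(l)}-e_{a_{\mu+1}(l)}$. On each level-$\mu$ interval this vector is constant in $l$. It is either zero or the increment of $e$ over the preceding level-$\mu$ interval, so it is known before the interval starts. Thus (10) and Cauchy–Schwarz give

$$\mathbb E\sum_l\|y_\mu(l)\|_l^2\le2Q_\mu,\qquad\Big|\mathbb E\sum_l\langle y_\mu(l),N_l\rangle\Big|\le\zeta\sqrt{Q_\mu}.$$

Taking $a=a'=l$ in (10) also gives $\mathbb E\sum_l\|e_l-e_{l-1}\|_l^2\le2Q_0$. Since $a_0(l)=l-1$ and $a_{\Lambda-1}(l)=0$,

$$e_l-e_{a_\mu(l)}=(e_l-e_{l-1})+\sum_{\mu'<\mu}y_{\mu'}(l),\qquad e_{a_\mu(l)}=e_0+\sum_{\mu'\ge\mu}y_{\mu'}(l).$$

Each decomposition has at most $\Lambda$ terms. Therefore

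$$\mathbb E\sum_l\|e_l-e_{a_\mu(l)}\|_l^2\le4\Lambda Q,$$

$$\Big|\mathbb E\sum_l\langle e_{a_\mu(l)},N_l\rangle\Big|\le\zeta\|e_0\|+\zeta\sqrt{\Lambda Q}\le\zeta\|e_0\|+\tfrac14\zeta^2+\Lambda Q .$$

Substitute these bounds into (11), using $2\langle y,H_ly'\rangle=\|y\|_l^2+\|y'\|_l^2-\|y-y'\|_l^2$. We obtain

$$\begin{aligned}\mathbb ED(V_t)-D(V_0)\ge{}&\tfrac12Q_\mu-3\eta\Lambda Q+\tfrac\eta2\mathcal R+\tfrac\eta2\,\mathbb E\sum_l\|e_{a_\mu(l)}\|_l^2\\&-\eta\zeta\|e_0\|-\tfrac\eta4\zeta^2 .\end{aligned}$$

Average two instances of this inequality: one with $\mu=\Lambda-1$, and one with $Q_\mu\ge Q/\Lambda$. Since $3\eta\Lambda=1/(4\Lambda)$, the terms involving $Q_\mu$ and $Q$ have a nonnegative sum. Hence

$$D(V_0)+\tfrac\eta2\mathcal R+\tfrac\eta4\,\mathbb E\sum_l\|e_0\|_l^2\le\mathbb ED(V_t)+\eta\zeta\|e_0\|+\tfrac\eta4\zeta^2 .$$

If $t=T$, conditioning on $J_1$ and applying Lemma 2 and (6) gives $\mathbb E\sum_l\|e_0\|_l^2\ge\|e_0\|^2/8$. Using $\zeta\|e_0\|\le\|e_0\|^2/64+16\zeta^2$, we conclude that

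$$D(V_0)+\tfrac\eta{64}\|e_0\|^2+\tfrac\eta2\mathcal R\le\mathbb ED(V_T)+17\eta\zeta^2 . \tag{12}$$

If $t<T$, we use $\eta\zeta\|e_0\|\le\frac12D(V_0)+\eta^2\zeta^2$, which follows from (3). This gives

$$D(V_0)+\eta\mathcal R\le2\,\mathbb ED(V_t)+\eta\zeta^2 . \tag{13}$$

*Step 2: Bounding $\max_i\|x_i-x^*\|$.*

Let $M_\nu=\max_iD(v_i(\nu T))$, so that $M_0\le2\rho^2$. If $e$ is the error of an agent attaining $M_{\nu+1}$, then (12) yields

$$M_{\nu+1}+\tfrac\eta{64}\|e\|^2\le M_\nu+17\eta\zeta^2 . \tag{14}$$

By (3), if $M_{\nu+1}\ge\theta\rho^2$ with $\theta\le1$, then $\|e\|\ge\theta\rho/2$.

In case (a), take $\theta=1/8$. Since $\zeta\le2^{-10}\rho$,

$$M_{\nu+1}\le\max\{\rho^2/8,\ M_\nu-2^{-15}\eta\rho^2\}.$$

Thus $M_\nu\le2\rho^2$ throughout the stage, and $M_\nu\le\rho^2/8$ after its $2^{16}/\eta$ windows. By (3), every output is within $\rho/2$ of $x^*$. This is the initial condition for the next stage, whose threshold is $\alpha/2$. Condition (8) supplies the bound on $\zeta$ in each of the first $r$ stages, and (a) follows.

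In case (b), $M_\nu$ is nonincreasing. While $M_{\nu+1}\ge2^{-r}\rho^2$, inequalities (3) and (4) give

$$\|e\|^2\ge\frac{2^{-r}\rho^2}{4\min(2^r,\kappa)} .$$

Group the windows into consecutive *epochs* $r=0,1,\dots$, where epoch $r$ has

$$B_r=\lceil256\min(2^r,\kappa)/\eta\rceil$$

windows. By (14) and induction, $M_\nu\le2^{1-r}\rho^2$ at the start of epoch $r$.

After $O(\log(2s\kappa))$ epochs we have $M_\nu<\alpha^2/(2\kappa^2)$. From then on, (4) and (14) give

$$M_{\nu+1}\le M_\nu/(1+\eta/32). \tag{15}$$

Inside window $\nu$, inequalities (3) and (13) bound every squared error by $4M_\nu$. This gives (b).

*Step 3: Bounding the number of nonzero entries.*

Time $0$ is sparse, because at most $\rho^2/\alpha^2=4s$ entries of $v_i(0)$ outside $S$ exceed $\alpha$ in magnitude. Suppose that times $0,\dots,k$ are sparse. Let $y$ be a unit vector with at most $f$ nonzero entries, all outside $S$. Run the walk from $(j,k)$ all the way to time $0$. By (5a) and (9),

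$$\langle y,u_j(k+1)\rangle=\mathbb E\langle y,V_k\rangle-\eta\,\mathbb E\sum_{l=0}^k\langle y,H_le_l-N_l\rangle . \tag{16}$$

The first term has magnitude at most $\rho$, since $\langle y,x^*\rangle=0$.

Consider the indices $l$ belonging to $B$ consecutive windows, starting with window $\nu$ and all preceding the window that contains $k$. Apply (12) conditionally to each window and telescope. Over these indices,

$$\eta\,\mathbb E\sum\|e_l\|_l^2\le2M_\nu+34\eta B\zeta^2 .$$

By (6), we also have $\mathbb E\sum\|y\|_l^2\le2B$ and $|\mathbb E\sum\langle y,N_l\rangle|\le B\zeta$ over these indices. By Cauchy–Schwarz, their contribution to (16) is at most

$$2\sqrt{\eta BM_\nu}+10\eta B\zeta . \tag{17}$$

The window containing $k$ obeys (17) with $B=1$. Indeed, (6) gives $\eta\|e_0\|_0^2\le2\eta\|e_0\|^2\le D(V_0)$, so (13) also controls the term $l=0$. This window therefore contributes $O(\rho)$.

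In case (a), treat all earlier windows as one group. Then $\eta B\le2^{16}$, and (17) is $O(\rho)$.

In case (b), group the earlier windows by epoch. Step 2 applies to all of them by the induction hypothesis. Their total contribution is at most

$$\sum_{r\ge0}2\sqrt{\eta B_r2^{1-r}\rho^2}\le C\rho\sum_{r\ge0}\sqrt{\min(1,\kappa2^{-r})}=O(\gamma\rho).$$

Averaging over $j$ by (5b), we obtain $|\langle y,v_i(k+1)\rangle|\le C_1\gamma\rho$ in both cases. The absolute constant $C_1$ does not depend on the choice of $f$.

If $v_i(k+1)$ had $f$ entries outside $S$ exceeding $\alpha$ in magnitude, a suitable $y$ would give

$$\langle y,v_i(k+1)\rangle>\alpha\sqrt f\ge C_1\gamma\rho ,$$

a contradiction. Hence time $k+1$ is sparse, and the induction is complete. ■

**Remark** No boundedness of the iterates is assumed. Either rule forces $n\ge m/4$, so under (7) the noiseless signal is also, with high probability, the unique solution of (1) [2].

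With noise, the right side of (8) has the form of the Lasso error bound for $qm$ measurements [20]. Increasing $m$ trades time for accuracy. To approach the precision of all $nq$ measurements, as [9], [10] do, one must take $m$ of order $n$.

Three further ideas in the proof have precedents. Weighting a convex function by a backward chain is standard for products of stochastic matrices [21]. A squared logarithm also appears in the matrix Carleson embedding theorem [22], which Step 1 resembles. Decreasing a threshold geometrically while keeping iterates sparse through restricted eigenvalues is used in centralized homotopy methods [23].

## V. Lower Bound

We now show that exploration time is an obstruction for the iteration itself. Suppose that $\xi_i=0$ and $|S|=s$. The state in which all agents hold $v^*$ is a fixed point. Near it, shrinkage is a translation on $S$ and zero outside $S$. The errors $e_i=x_i-x^*$ are then supported on $S$ and obey exactly

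$$e_i(k+1)=\sum_jw_{ij}(k)\big(I-h_j(k)A_{j,S}^TA_{j,S}\big)e_j(k). \tag{18}$$

**Theorem 2** *Consider (5) without restarts or noise, with arbitrary matrices $A_i\in\mathbb R^{q\times p}$, any $\alpha>0$, and $|S|=s$. Put $\tau=\tau(s/q)$.*

*(a) Suppose the local steps are nonexpansive on $S$, meaning $0\le h_j(k)\|A_{j,S}\|^2\le2$. For each integer $0\le t\le\tau-2$, there are a time $k_0$ and vectors $v^0$ arbitrarily close to $v^*$ such that, if all agents hold $v^0$ at time $k_0$, then*

$$\max_i\|x_i(k_0+t)-x^*\|>\tfrac12\|\mathrm{Shrink}_\alpha(v^0)-x^*\|>0 .$$

*(b) Suppose $W$ is constant and symmetric, $w_{jj}\ge1/2$ for all $j$, and $4\le\tau<\infty$. For every choice of constant stepsizes $h_j\ge0$, the spectral radius of (18) is at least*

$$1-\frac{2\log(4n)}{\tau-3}.$$

*Proof:* *Step 1: Bounding the trace along a path.*

Since $t+1<\tau$, there is a starting point $(i,k)$ with $k\ge t$ and $\mathbb E\min(qR_{t+1},s)<s/4$. Put $k_0=k-t$. If all errors equal $y$ at time $k_0$, then (18) gives $e_i(k)=(\mathbb EP)y$, where

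$$P=\prod_{l=1}^t\big(I-h_{J_l}(k-l)A_{J_l,S}^TA_{J_l,S}\big),$$

with factors ordered from left to right.

Every factor has norm at most one, so $\|I-P\|\le2$. Moreover, $P$ fixes the common kernel of the matrices $A_{j,S}$ met by the walk. Thus $I-P$ has rank at most $\min(qR_{t+1},s)$, and

$$\operatorname{tr}\mathbb EP\ge s-2\,\mathbb E\min(qR_{t+1},s)>s/2 .$$

Some coordinate vector $y$ in $S$ therefore satisfies $y^T(\mathbb EP)y>1/2$. Take $v^0=v^*+\varepsilon y$. For all sufficiently small $\varepsilon>0$, continuity keeps the next $t$ iterates in the region where (18) holds. This proves (a).

*Step 2: Bounding the spectral radius.*

Write $W$ also for $W\otimes I_s$. Let $\mathcal H$ be block diagonal with blocks $h_jA_{j,S}^TA_{j,S}$. Diagonal dominance gives $W\succeq0$. The matrix $W(I-\mathcal H)$ of (18) has the same eigenvalues as the symmetric matrix

$$Z(\mathcal H)=W^{1/2}(I-\mathcal H)W^{1/2}.$$

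Inspecting diagonal blocks shows that

$$\|W^{1/2}\mathcal HW^{1/2}\|=\|\mathcal H^{1/2}W\mathcal H^{1/2}\|\ge\|\mathcal H\|/2 .$$

If $\|\mathcal H\|\ge4$, then $Z(\mathcal H)$ has an eigenvalue at most $-1$, and we are done.

Otherwise $Z(\mathcal H/4)\succeq0$. Let $\lambda$ be its largest eigenvalue. Step 1, with stepsizes $h_j/4$ and $t=\tau-2$, gives

$$\tfrac12<\sqrt n\,\big\|\big(W(I-\mathcal H/4)\big)^t\big\|\le\sqrt n\,\lambda^{t-1}.$$

Hence $1-\lambda\le\log(2\sqrt n)/(\tau-3)$. Finally, $I-Z(\mathcal H)\preceq4(I-Z(\mathcal H/4))$, so $Z(\mathcal H)$ has an eigenvalue at least $1-4(1-\lambda)$. ■

**Remark** The stepsizes of Theorem 1 are nonexpansive by (6), and the warm starts above lie in its set of allowed initializations. Under the exploration rule with $T=\tau(m)$, inequality (15) halves the error near $v^*$ in $O(\tau(m)\log^2\tau(m))$ iterations. Theorem 2 shows that $\tau(s/q)-2$ iterations do not suffice.

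The two bounds can be far apart if the network has a bottleneck at a size between $s/q$ and $m$. Also, Theorem 2 concerns iteration (5) and worst-case starts. It does not cover the zero start specifically, or protocols that build clusters or relay raw rows.

## VI. Network Examples

We first show that one constant stepsize works on every sequence of connected graphs of bounded degree.

**Proposition 1** *Suppose every $W(k)$ is symmetric and has a connected graph, and that its diagonal entries and all its nonzero entries are at least $w>0$. If $n\ge4m$, the uniform rule applies with $T=O(m^2/w^2)$.*

*Proof:* We use Nash's argument [24]. Let $g$ be a probability vector with $u=\|g\|^2>2/n$, and put $M=\|g\|_\infty\ge u$. Fewer than $2/M<n$ entries of $g$ exceed $M/2$. In the graph of $W=W(k)$, there is therefore a path of at most $2/M$ edges along which $g$ drops by at least $M/2$. Cauchy–Schwarz gives

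$$g^T(I-W)g\ge wM^3/8 .$$

Since $I+W\succeq2wI$, it follows that $\|Wg\|^2\le u-w^2u^3/4$. Thus $u^{-2}$ grows by at least $w^2/2$ per step while $u>2/n$, and $u$ never increases. After $l$ steps,

$$u\le2/n+(1+w^2l/2)^{-1/2}.$$

Split a product of $l$ weight matrices into two halves, and apply this bound to a row of the first and a column of the second. We get

$$\mathbb P(J_l=j)\le2/n+(1+w^2\lfloor l/2\rfloor/2)^{-1/2}.$$

Summing gives $G(T)\le2T/n+C\sqrt T/w$, which proves the claim. ■

For graphs of degree at most $\Delta$, the Metropolis–Hastings weights $w_{ij}=1/(1+\max(\deg i,\deg j))$ allow $w=1/(\Delta+1)$. The resulting iteration count depends on $n$ only through the logarithm in (7), even if the graph changes at every step.

Next consider fixed networks with lazy simple random walk weights and $n\ge Cm$. On a torus of dimension $\ell\le3$ with equal side lengths, the standard estimate is $(W^l)_{ij}\le C(1/n+(l+1)^{-\ell/2})$ (cf. [16]). On a regular expander, $(W^l)_{ij}\le1/n+\beta^l$, with $\beta$ bounded away from one. Summing these estimates bounds $G(T)$.

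In the other direction, $\mathbb ER_T=O(\sqrt T)$ on a ring and $\mathbb ER_T=O(T/\log T)$ in two dimensions [25], while $R_T\le T$ always. This gives the following table.

| Network | $1/(1-\beta)$ | $T$ for the uniform rule | $\tau(m)$ |
|---|---|---|---|
| Ring | $\Theta(n^2)$ | $O(m^2)$ | $\Omega(m^2)$ |
| 2-D torus | $\Theta(n)$ | $O(m\log m)$ | $\Omega(m\log m)$ |
| 3-D torus | $\Theta(n^{2/3})$ | $O(m)$ | $\Omega(m)$ |
| Expander | $\Theta(1)$ | $O(m)$ | $\Omega(m)$ |

For noiseless Gaussian data with $q\le s$, condition (7) allows $m=\tilde O(s/q)$. Theorems 1 and 2 then determine the best local linear rate of DLB with a constant stepsize, up to logarithms of $n$, $p$ and $\kappa$. Each digit of accuracy takes $\tilde\Theta((s/q)^2)$ iterations on a ring, and $\tilde\Theta(s/q)$ iterations on each of the other three networks.

## References

[1] S. Chen, D. Donoho, and M. Saunders, "Atomic decomposition by basis pursuit," SIAM Review, vol. 43, 2001

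[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013

[3] J. Bazerque and G. Giannakis, "Distributed spectrum sensing for cognitive radio networks by exploiting sparsity," IEEE Transactions on Signal Processing, vol. 58, 2010

[4] K. Yuan, Q. Ling, W. Yin, and A. Ribeiro, "A linearized Bregman algorithm for decentralized basis pursuit," Proceedings of EUSIPCO, 2013

[5] J. Mota, J. Xavier, P. Aguiar, and M. Püschel, "Distributed basis pursuit," IEEE Transactions on Signal Processing, vol. 60, 2012

[6] W. Shi, Q. Ling, G. Wu, and W. Yin, "A proximal gradient algorithm for decentralized composite optimization," IEEE Transactions on Signal Processing, vol. 63, 2015

[7] T. Wu, K. Yuan, Q. Ling, W. Yin, and A. Sayed, "Decentralized consensus optimization with asynchrony and delays," arXiv:1612.00150

[8] S. Patterson, Y. Eldar, and I. Keidar, "Distributed compressed sensing for static and time-varying networks," arXiv:1308.6086

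[9] M. Maros, G. Scutari, Y. Sun, and G. Cheng, "Decentralized sparse linear regression via gradient-tracking," arXiv:2201.08507

[10] Y. Ji, G. Scutari, Y. Sun, and H. Honnappa, "Distributed (ATC) gradient descent for high dimension sparse regression," IEEE Transactions on Information Theory, vol. 69, 2023

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," Proceedings of ICML, 2017

[12] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," SIAM Journal on Mathematics of Data Science, vol. 2, 2020

[13] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap (extended): The role of the topology in decentralized learning," arXiv:2301.02151

[14] M. Lai and W. Yin, "Augmented ℓ1 and nuclear-norm models with a globally linearly convergent algorithm," SIAM Journal on Imaging Sciences, vol. 6, 2013

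[15] F. Schöpfer and D. Lorenz, "Linear convergence of the randomized sparse Kaczmarz method," Mathematical Programming, vol. 173, 2019

[16] G. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010

[17] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," Annals of Statistics, vol. 28, 2000

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018

[19] B. Kashin and A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989

[20] P. Bickel, Y. Ritov, and A. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," Annals of Statistics, vol. 37, 2009

[21] B. Touri and A. Nedić, "Product of random stochastic matrices," IEEE Transactions on Automatic Control, vol. 59, 2014

[22] F. Nazarov, G. Pisier, S. Treil, and A. Volberg, "Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts," Journal für die reine und angewandte Mathematik, vol. 542, 2002

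[23] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," SIAM Journal on Optimization, vol. 23, 2013

[24] J. Nash, "Continuity of solutions of parabolic and elliptic equations," American Journal of Mathematics, vol. 80, 1958

[25] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, 1951
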